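# THE RESOLUTION LIMIT OF PROBING IN CLUSTERED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In probe-based clustered federated learning (CFL), the server sends out a model, each client runs $E$ steps of SGD from it with learning rate $\alpha$, and the server groups the clients by the models they return. The existing recovery guarantee requires the cluster separation to exceed a noise term that does not shrink as probes accumulate. We ask whether a better server, with unlimited adaptive probes, could remove this term, and we show that it could not. We construct *probe twins*: two clients with different minimizers whose responses have exactly the same distribution at every probe model. For $\mu$-strongly convex, $L$-smooth risks with gradient variance $\sigma^2$ and $L/\mu\ge100$, the largest distance between twins is of order

$$r_E=\sigma\sqrt{\alpha/\mu}\,\min\bigl\{1,\sqrt{\alpha L(E-1)}\bigr\}.$$

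Clusters of radius $\epsilon$ and separation $\Delta$ are recoverable when $\Delta>4\epsilon+4r_E$, and in general are not when $\Delta\le4\epsilon+cr_E$, for an absolute constant $c>0$. Twins also exist when every sample loss is analytic, smooth and strongly convex. They persist when the server may use any finite set of learning rates and every probe length above one.

## 1 INTRODUCTION

Federated learning trains models on data that remain with the clients (McMahan et al., 2017). When clients have different tasks, CFL divides them into groups and trains one model per group (Ghosh et al., 2020). The groups are commonly defined through the clients' risk minimizers. The server never sees these minimizers, and usually sees only the result of several local steps.

`PCR-CFL` (Anonymous, 2027) turns these results into a clustering method. It sends probe models to the clients and accumulates the distances between their responses. With one sample per step and a parameter space of diameter $R$, it recovers the partition when $\alpha\le\mu/L^2$ and

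$$\Delta>4(\epsilon+r_{\rm p}),\qquad r_{\rm p}^2=e^{-\mu\alpha E}R^2+\alpha\sigma^2/\mu.\tag{1}$$

The number of probes does not appear in Eq. (1). One might attribute this to the method. With unlimited probes, a server could learn the whole response distribution at every starting point, including every point that local SGD passes through. It could then try to infer the individual gradient steps.

This suggests the following question: *How close can two clusters be before no amount of probing tells them apart?* We answer it up to an absolute constant. A simple server succeeds with $r_{\rm p}$ replaced by the smaller quantity $r_E$, for every $\alpha\le1/L$. Our main result is the converse: there are clients with identical responses whose minimizers are a constant multiple of $r_E$ apart. It follows that the stochastic bias of local SGD, previously known as a defect of particular algorithms, is a loss of information that no server can undo. We then show that the effect does not require irregular noise. It occurs between two data distributions for one analytic, strongly convex loss.

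## 2 RELATED WORKS

Recovery guarantees in CFL have been obtained from loss values (Ghosh et al., 2020), local models (Vardhan et al., 2024), gradients (Werner et al., 2023; Kim et al., 2024) and probe responses (Anonymous, 2027). We take the probe model and the cluster structure from the last of these works, which gives a sufficient condition but no converse.

The closest results concern local SGD. Its error bounds contain a term $L\alpha^2E\sigma^2$ that does not decrease with more clients or rounds (Khaled et al., 2020; Woodworth et al., 2020). The term remains in the bounds of Khaled et al. (2025) for server learning rates and momentum. Our upper bound adapts the averaged-iterate argument of this literature. Woodworth et al. (2020) and Glasgow et al. (2022) proved lower bounds from the bias of SGD iterates. Those bounds allow any local learning rate but fix the server rule to be averaging, and Patel et al. (2024) added a server learning rate for heterogeneous clients. We instead fix the local learning rate and allow every server. The distinction matters because a biased mean may be correctable: Richardson–Romberg extrapolation cancels its leading term (Dieuleveut et al., 2020; Mangold et al., 2025).

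It is classical that subsampling can hide one-step dynamics. This is known as aliasing in time series (Phillips, 1973; Tank et al., 2019; Mlikota, 2026), and as non-uniqueness of roots for stochastic matrices (Higham & Lin, 2011). Our use of roots of unity comes from that literature. In a stable linear model, however, the equilibrium is the stationary mean, so aliasing cannot move it. To our knowledge, aliasing that moves the minimizer of a strongly convex risk has not been exhibited or quantified before. We also use unbiased stochastic rounding, as in gradient quantization (Alistarh et al., 2017), and densities with compactly supported characteristic functions (Feller, 1971, Section XV.2).

## 3 PRELIMINARIES

There are $N$ clients. Client $i$ has a risk $f_i:\mathbb R^d\to\mathbb R$ with minimizer $w_i^\star$, and a measurable stochastic gradient $g_i(w;\xi)$ with $\xi\sim\mathcal D_i$. Throughout, $\kappa:=L/\mu$, $\sigma>0$ and $0<\alpha\le1/L$. Every client, including those we construct, satisfies the following assumptions.

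**Assumption 3.1 (Smoothness and Strong Convexity).** The risk $f_i$ is $\mu$-strongly convex, and its gradient is $L$-Lipschitz.

**Assumption 3.2 (Gradient Noise).** For every $w$, $\mathbb E\,g_i(w;\xi)=\nabla f_i(w)$ and $\mathbb E\|g_i(w;\xi)-\nabla f_i(w)\|^2\le\sigma^2$. Each step uses a fresh independent sample.

Let $P_i(w,\cdot)$ be the law of $w-\alpha g_i(w;\xi)$. The *response* of client $i$ to a probe $\phi$ of length $E$ is a draw from $P_i^E(\phi,\cdot)$. A *server* is any randomized procedure that repeatedly selects a client and a probe, based on earlier responses, and observes a new response. We place no limit on its number of probes or on its computation.

Two clients, labeled $+$ and $-$, are *twins at length $n$* if

$$P_+^n(\phi,\cdot)=P_-^n(\phi,\cdot)\qquad\text{for every }\phi.$$

Our bounds are expressed through

$$r_E^2:=\frac{\alpha\sigma^2}{\mu}\min\{1,\alpha L(E-1)\}=\kappa\alpha^2\sigma^2\min\Bigl\{\frac1{\alpha L},\,E-1\Bigr\}.\tag{2}$$

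With minibatches of size $B$, the upper bound holds with $\sigma^2/B$ in place of $\sigma^2$. The lower bounds are stated for $B=1$.

## 4 OUR WORK

`PCR-CFL` projects every local step onto a compact convex set $\mathcal W$. Twins are easiest to see in that setting.

**Example of Probe Twins.** Let $D^2=\alpha\sigma^2/(5\mu)$ and $\varphi^2=\alpha\mu/2$, and consider the triangle

$$\mathcal W=\{(x,y):0\le x\le D,\ |y|\le\varphi x\}.$$

For $z\in[0,D/2]$, let $f_z(w)=\frac\mu2\|w-(z,0)\|^2$. Each $f_z$ has a stochastic gradient satisfying Assumption 3.2 on $\mathcal W$ whose projected step sends $(x,y)$ to

$$(x',\pm\varphi x'),\qquad x'=(1-\alpha\mu)x+\alpha\mu D,$$

with equal probabilities. This law does not depend on $z$. Thus, minimizers at distance $\sigma\sqrt{\alpha/(20\mu)}$ give identical responses at every probe length.

Appendix B.1 verifies the example. It shows that the noise term of Eq. (1) cannot be dropped. However, the information is erased by the projection, which is active at every step. We therefore study unprojected SGD from now on. There a one-step response reveals an unbiased gradient, so any loss of information must come from composing the steps.

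### 4.1 A Strategy for Reaching the Resolution Limit

Algorithm 1 averages a client's responses and uses the average as that client's next probe. Iterating removes the dependence on the starting point, and averaging removes the fluctuation of the responses. A server restricted to common probes can broadcast these probes in turn.

> **Algorithm 1** Mean-Response Tracking
>
> **Input:** separation $\Delta$, number of stages $T$, number of repetitions $M$.
>
> **for** each client $i$ **do**
> 1. Set $\phi_i^0=0$.
> 2. For $t=0,\dots,T-1$, let $\phi_i^{t+1}$ be the average of $M$ responses of client $i$ to $\phi_i^t$.
>
> **Output:** the connected components of the graph that joins $i$ and $j$ when $\|\phi_i^T-\phi_j^T\|<\Delta/2$.

### 4.2 Theoretical Analysis

We use the cluster structure of Anonymous (2027).

**Definition 4.1 (Separable Cluster Structure).** A partition $\mathcal C^\star$ is $(\epsilon,\Delta)$-separable if every cluster has at least two clients, the minimizers in each cluster lie within $\epsilon$ of a center, and different centers are at least $\Delta$ apart.

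The first theorem gives a sufficient separation. We do not optimize the number of probes.

**Theorem 4.2 (Recovery Above the Limit).** *Suppose that $\mathcal C^\star$ is $(\epsilon,\Delta)$-separable, $\|w_i^\star\|\le R$ for all $i$, and $\gamma:=(\Delta-4\epsilon-4r_E)/12>0$. Let $q:=1-(1-\alpha\mu)^E$ and $\delta\in(0,1)$. If*

$$T\ge\max\Bigl\{1,\frac2q\log\frac R\gamma\Bigr\},\qquad M\ge\frac{4NTE\alpha^2\sigma^2}{\delta q^2\gamma^2},$$

*then Algorithm 1 returns $\mathcal C^\star$ with probability at least $1-\delta$. Moreover, any twins at length $E$ satisfy $\|w_+^\star-w_-^\star\|\le2r_E$.*

The proof is in Appendix B.3. Since $r_1=0$, one-step probes have no noise floor. Our main theorem shows that for all longer probes the floor $r_E$ is real.

**Theorem 4.3 (Twins at the Limit).** *There is an absolute constant $c>0$ with the following property. For all $d\ge2$, $\kappa\ge100$, $\sigma>0$, $\alpha\le1/L$ and $E\ge2$, there are two clients that are twins at every length $n\ge E$ and satisfy*

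$$\|w_+^\star-w_-^\star\|\ge c\,r_E.$$

The proof is in Appendix B.4. The two risks differ only on a strip, which SGD leaves permanently within $E/2$ steps. Inside the strip, the gradient difference is carried by a choice between two distributions with different means. SGD merges these distributions within $E/2$ further steps, so no step leaves a trace in the response.

The construction preserves a bounded box. It therefore also applies on a compact parameter space, with the projection never active.

**Corollary 4.4 (Failure Below the Limit).** *Under the conditions of Theorem 4.3, the following hold for every server whose probes have length at least $E$.*

1. *If $\Delta\le4\epsilon+cr_E$, there is an $(\epsilon,\Delta)$-separable instance on which the server recovers the partition with probability at most $1/2$.*
2. *If $\Delta\le cr_E$ and $N\ge4$ is even, there is such an instance on which this probability is at most $2/\binom N{N/2}$. This holds even if the server knows that there are two clusters of equal size.*
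3. *For every estimator $\widehat w$, there is a client such that, given responses from any number of copies of it,*

$$\mathbb E f(\widehat w)-f(w^\star)\ge\frac{c^2}8\min\{\alpha\sigma^2,\ L\alpha^2(E-1)\sigma^2\}.$$

The proof is in Appendix B.5. Together with Theorem 4.2, part 1 places the recovery threshold at $\Delta=4\epsilon+\Theta(r_E)$. With two or more clusters, Eq. (1) forces $r_{\rm p}<R/4$, hence $\alpha\mu E>2$ and $r_E^2=\alpha\sigma^2/\mu$. The noise term of `PCR-CFL` is therefore of optimal order in its own regime. Part 3 shows that, for $\alpha LE\le1$, no server optimizer removes the term $L\alpha^2E\sigma^2$ from the error of local SGD.

The noise in Theorem 4.3 is bounded, but its law is discontinuous in $w$. The next theorem uses ordinary sample gradients. Call a loss $\ell(w;\xi)$ *regular* if, for every $\xi$, it is real-analytic, $\mu$-strongly convex and $L$-smooth in $w$. A data distribution then defines a client through $f=\mathbb E\,\ell(\cdot\,;\xi)$ and $g=\nabla_w\ell$.

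**Theorem 4.5 (Twins with a Regular Loss).** *There is an absolute constant $c'>0$ with the following property. For all $\kappa\ge4$, $\sigma>0$, $\alpha\le1/L$ and $E\ge2$, there are a regular loss on $\mathbb R^2$ and two data distributions whose clients are twins at length $E$ and satisfy*

$$\|w_+^\star-w_-^\star\|\ge c'\alpha\sigma\sqrt\kappa.$$

The proof is in Appendix B.6. It makes the one-step operator similar to a block-diagonal operator, and then multiplies two conjugate blocks by $E$-th roots of unity. This changes the mean gradient but preserves the $E$-th power.

By Eq. (2), the bound is within a factor $O(\sqrt{\min\{E,1/(\alpha L)\}})$ of optimal. It is tight when $E=O(1)$, and tight for every $E\ge2$ when $\alpha=\Theta(1/L)$.

Finally, a server might compare probes with different lengths or learning rates, as extrapolation methods do. This does not restore identifiability.

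**Theorem 4.6 (Twins at Several Learning Rates).** *Let $\kappa>1$, $\sigma>0$, and let $\mathcal S\subset(0,1/L]$ be finite and nonempty. There are a regular loss on $\mathbb R$ and two data distributions whose clients have different minimizers and are twins for every $\alpha\in\mathcal S$ and every length $n\ge2$.*

The proof is in Appendix B.7. The clients depend on $\mathcal S$, so the theorem is consistent with bias reduction on a fixed problem as $\alpha\to0$.

## 5 CONCLUSION

We determined, up to an absolute constant, the cluster separation that stochastic probes can resolve. The obstruction is exact equality of response distributions, so more probes or more server computation cannot overcome it. The limit can be lowered by decreasing the probe learning rate or by shortening the probes below $1/(\alpha L)$ steps. Without projection, it vanishes for one-step probes.

Our results are worst-case statements with small, unoptimized constants, and we report no experiments. All our constructions use noise whose law depends on the model. For regular losses, we have not determined the exact order when $E$ and $1/(\alpha L)$ are both large.

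## A NOTATION

| Symbol | Meaning |
|---|---|
| $e_u(w)$ | The function $e^{\mathrm i\langle u,w\rangle}$ |
| $\widehat\psi(u)$ | The Fourier transform $\int e_u(z)\psi(z)\,dz$ |
| $\chi$ | A fixed smooth, real, even function, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$ |
| $J_n$ | The Bessel functions, defined by $e^{\mathrm it\sin\theta}=\sum_{n\in\mathbb Z}J_n(t)e^{\mathrm in\theta}$ |
| $\Psi(t)$ | The ratio $t/J_1(t)$, which is smooth and positive on $[-1,1]$ |

A kernel acts on functions by $(Ph)(w)=\int h(v)P(w,dv)$. Thus $u\mapsto(P^ne_u)(\phi)$ is the characteristic function of the response to $\phi$. Symbols introduced within a proof are local to that proof.

## B TECHNICAL RESULTS

### B.1 Analysis of the Probe-Twin Example

Let $a=\alpha\mu=2\varphi^2\le1$. For $w=(x,y)\in\mathcal W$, define

$$t_\pm=\frac{a(D-z)}\varphi\pm(1-a)y,\qquad u_\pm=(x',\pm\varphi x')+t_\pm(-\varphi,\pm1).$$

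Let the stochastic gradient be $(w-u_\pm)/\alpha$ with a uniform sign. It is unbiased, because

$$\tfrac12(u_++u_-)=\bigl((1-a)x+az,\ (1-a)y\bigr)=w-\alpha\nabla f_z(w).$$

Its variance is at most $\sigma^2$, because

$$\bigl\|\tfrac12(u_+-u_-)\bigr\|^2=\varphi^2(1-a)^2y^2+\Bigl(\varphi x'+\frac{a(D-z)}\varphi\Bigr)^2\le10\varphi^2D^2=\alpha^2\sigma^2.$$

Since $a(D-z)/\varphi\ge\varphi D\ge|y|$, we have $t_\pm\ge0$. The vector $(-\varphi,\pm1)$ is an outward normal of $\mathcal W$ at $(x',\pm\varphi x')$. Hence $u_\pm$ projects to that point. ∎

### B.2 Intermediate Results

**Lemma B.1 (Contraction of the mean response).** *Fix a client. Let $m(\phi)$ be its mean response at length $E$, and let $\mathrm{ex}(w):=\max\{\|w-w^\star\|-r_E,0\}$. Then the response has variance at most $E\alpha^2\sigma^2$, and, with $q=1-(1-\alpha\mu)^E$,*

$$\mathrm{ex}(m(\phi))\le\sqrt{1-q}\ \mathrm{ex}(\phi).$$

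*Proof.* Let $X_0=\phi,X_1,\dots,X_E$ be the local iterates. Write $m_j=\mathbb EX_j$ and $V_j=\mathbb E\|X_j-m_j\|^2$.

The map $w\mapsto w-\alpha\nabla f(w)$ is $(1-\alpha\mu)$-Lipschitz. Variance is half the expected squared distance between two independent copies, so this map does not increase variance. Hence $V_j\le j\alpha^2\sigma^2$. The same Lipschitz bound gives

$$\mathbb E\|X_{j+1}-w^\star\|^2\le(1-\alpha\mu)\,\mathbb E\|X_j-w^\star\|^2+\alpha^2\sigma^2.\tag{3}$$

Next, bound $f(m_{j+1})$ above by smoothness at $X_j$, and $f(w^\star)$ below by strong convexity at $X_j$. Subtracting and taking expectations yields

$$0\le\langle\mathbb E\nabla f(X_j),m_{j+1}-w^\star\rangle+\frac L2\bigl(\|m_{j+1}-m_j\|^2+V_j\bigr)-\frac\mu2\|m_j-w^\star\|^2.$$

Since $\alpha\,\mathbb E\nabla f(X_j)=m_j-m_{j+1}$, the inner product equals

$$\frac1{2\alpha}\bigl(\|m_j-w^\star\|^2-\|m_{j+1}-w^\star\|^2-\|m_{j+1}-m_j\|^2\bigr).$$

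Using $\alpha L\le1$ and $j\le E-1$, we obtain

$$\|m_{j+1}-w^\star\|^2\le(1-\alpha\mu)\|m_j-w^\star\|^2+\alpha L(E-1)\alpha^2\sigma^2.\tag{4}$$

Unroll Eqs. (3) and (4), apply Jensen's inequality to the first, and keep the smaller bound. This gives

$$\|m(\phi)-w^\star\|^2\le(1-q)\|\phi-w^\star\|^2+qr_E^2\le\bigl(r_E+\sqrt{1-q}\ \mathrm{ex}(\phi)\bigr)^2.\qquad∎$$

The next lemma builds a data distribution from a prescribed characteristic function.

**Lemma B.2 (Realization by sinusoidal samples).** *Let $d\in\{1,2\}$. There is an even probability density $\nu$ on $\mathbb R^d$, with finite second moment and with $\widehat\nu$ supported in the unit ball, such that for every $\Omega>0$ there is $\eta_0>0$ with the following property.*

*For $j=1,\dots,p$, let $k_j,b_j\in\mathbb R^d$. Let $h_j$ be a smooth complex function supported in $\{\|u\|\le\Omega\}$, whose derivatives of orders $0$ through $10$ are bounded by $\eta_0$. Let each $\widetilde h_j$ be either $h_j$ or $h_j\widehat\nu$, and put*

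$$m_0(u)=\frac{\widehat\nu(u)}p\sum_{j=1}^pJ_0(\langle u,b_j\rangle),\qquad m_j(u)=\frac1p\,\widetilde h_j(u)J_1(\langle u,b_j\rangle).$$

*Then there is a distribution of $\xi=(j,\theta,z)$, with $z\sim\nu$, under which $\zeta(w):=z+b_j\sin(\langle k_j,w\rangle+\theta)$ satisfies*

$$\mathbb E\,e_u(\zeta(w))=m_0(u)+\sum_{j=1}^p\Bigl(m_j(u)\,e_{k_j}(w)+\overline{m_j(-u)}\,e_{-k_j}(w)\Bigr)\qquad\text{for all }u,w.\tag{5}$$

We call $m_j$ the *multiplier* at frequency $k_j$. The function $m_0$ is real and even.

*Proof.* Take a nonzero smooth, real, even function supported in the ball of radius $1/2$. Square its inverse Fourier transform and normalize. The result is an even Schwartz density whose transform is supported in the unit ball. Let $\nu$ be its convolution with the density proportional to $(1+\|z\|^2)^{-3}$.

The inequality

$$1+\|z+z'\|^2\le2(1+\|z\|^2)(1+\|z'\|^2)\tag{6}$$

shows that $\nu(z)$ lies between two positive multiples of $(1+\|z\|^2)^{-3}$. In particular, its second moment is finite.

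Define $\psi_j$ by $\widehat\psi_j=\widetilde h_j$. Integration by parts bounds the inverse transform of $h_j$ by $C(\Omega)\eta_0(1+\|z\|^2)^{-5}$. By Eq. (6), both this bound and its convolution with $\nu$ are at most $C'(\Omega)\eta_0\nu(z)$. Choose $\eta_0$ so that $|\psi_j|\le\nu/2$.

Draw $j$ uniformly. Then draw $(\theta,z)\in[0,2\pi)\times\mathbb R^d$ from

$$\frac1{2\pi}\Bigl(\nu(z)+\psi_j(z)e^{-\mathrm i\theta}+\overline{\psi_j(z)}e^{\mathrm i\theta}\Bigr).$$

This function is nonnegative, and its $z$-marginal is $\nu$.

Expand $e^{\mathrm i\langle u,b_j\rangle\sin(\langle k_j,w\rangle+\theta)}$ in Bessel functions. Only the terms $n=0,\pm1$ survive integration in $\theta$. Since $J_{-1}(t)=J_1(-t)$, they give Eq. (5). ∎

We also use a rescaling. Replacing $\ell(w;\xi)$ by $s^2\ell(w/s;\xi)$ preserves the Hessian bounds and the twin property. It multiplies the minimizers by $s$ and the gradient variance by $s^2$.

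### B.3 Proof of Theorem 4.2

By Lemma B.1 and Chebyshev's inequality, each average differs from its conditional mean by more than $q\gamma/2$ with probability at most

$$\frac{4E\alpha^2\sigma^2}{Mq^2\gamma^2}\le\frac\delta{NT}.$$

With probability at least $1-\delta$, none of the $NT$ averages does so. On this event, since $\mathrm{ex}$ is $1$-Lipschitz,

$$\mathrm{ex}(\phi_i^{t+1})\le\sqrt{1-q}\ \mathrm{ex}(\phi_i^t)+q\gamma/2.$$

Using $1-\sqrt{1-q}\ge q/2$, we obtain $\mathrm{ex}(\phi_i^T)\le e^{-qT/2}R+\gamma\le2\gamma$.

Thus $\phi_i^T$ is within $\epsilon+r_E+2\gamma<\Delta/4$ of its cluster center. Within-cluster distances are below $\Delta/2$ and cross-cluster distances are above it, so the output is $\mathcal C^\star$.

Twins share the map $m$. By Lemma B.1, the distances from the iterates of $m$ to the two balls of radius $r_E$ around $w_\pm^\star$ both tend to zero. Hence $\|w_+^\star-w_-^\star\|\le2r_E$. ∎

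### B.4 Proof of Theorem 4.3

It suffices to take $d=2$. Further coordinates can carry the same noiseless quadratic for both clients. Set

$$k=\min\Bigl\{\Bigl\lfloor\frac E2\Bigr\rfloor,\Bigl\lfloor\frac1{\alpha L}\Bigr\rfloor\Bigr\}\ge1,\qquad\lambda=\frac L{50},\qquad a=\alpha\lambda\le\frac1{50k},\qquad s=\frac{\alpha\sigma\sqrt k}{10}.$$

We use coordinates $(X,Y)$ defined by $w=\bigl(s\sqrt{\lambda/(2\mu)}\,X,\ sY\bigr)$.

**Step 1: The risks.** Fix a smooth function $\beta$, compactly supported in $(-1,1)$, with $\beta(Y)=Y$ for $|Y|\le1/2$. Let $C_\beta\ge1$ bound $|\beta|$, $|\beta'|$ and $|\beta''|$, and put $\eta=1/(160C_\beta)$.

Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and

$$\Phi''(Y)=\begin{cases}1,&Y\le2,\\1+(Y-2)/3,&2\le Y\le5,\\2,&Y\ge5.\end{cases}$$

The risks are

$$f_\pm(w)=\lambda s^2F_\pm(X,Y),\qquad F_\pm(X,Y)=\tfrac12X^2+\Phi(Y)+\eta\beta(Y)(\sin X\pm1).$$

The Hessian of the last term has norm at most $3\eta C_\beta<1/2$. Therefore

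$$\tfrac12\,\mathrm{diag}(2\mu,\lambda)\preceq\nabla^2f_\pm\preceq3\,\mathrm{diag}(2\mu,\lambda).$$

Assumption 3.1 follows, because $2\mu\le\lambda\le L/3$.

At the minimizer, $|Y|\le|\Phi'(Y)|\le2\eta C_\beta<1/2$. The stationarity equations thus reduce to

$$Y=-\eta(\sin X\pm1),\qquad X=\eta^2(\sin X\pm1)\cos X.$$

They imply $|X|\le2\eta^2$, and then $\pm X\ge\eta^2/2$. Since $k\ge\frac12\min\{E-1,1/(\alpha L)\}$,

$$\|w_+^\star-w_-^\star\|\ge\eta^2s\sqrt{\frac\lambda{2\mu}}=\frac{\eta^2}{100}\,\alpha\sigma\sqrt{\kappa k}\ge\frac{\eta^2}{100\sqrt2}\,r_E.\tag{7}$$

We specify the stochastic gradients through the next iterate $w'$, setting $g=(w-w')/\alpha$. For both clients, the first coordinate takes the exact gradient step

$$X'=X-2\alpha\mu\bigl(X+\eta\beta(Y)\cos X\bigr).\tag{8}$$

Let $S(Y)=Y-a\Phi'(Y)$, an increasing $1$-Lipschitz map. Assumption 3.2 holds provided that

$$\mathbb EY'=S(Y)-a\eta\beta'(Y)(\sin X\pm1),\qquad\mathrm{Var}(Y')\le100/k.\tag{9}$$

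For $\rho>0$, let $\mathrm{Round}_\rho(m)$ be the point mass at $m$ if $|m|\ge\rho$. Otherwise, let it be the distribution on $\{-\rho,\rho\}$ with mean $m$. Its variance is $\max\{\rho^2-m^2,0\}$.

**Step 2: Two distributions that SGD merges.** For $0\le j\le k$, define

$$u_j=S^j(3),\qquad v_j=S^j(5),\qquad D_j=v_j-u_j.$$

On $[2,5]$ we have $0<\Phi'\le6.5$, and $6.5ak\le0.13$. Hence all these points lie in $[2,5]$, and $1.8\le D_j\le2$.

On this interval, $S$ is quadratic with $S''=-a/3$. Consequently, for $t\in[0,1]$ and $j<k$,

$$S(u_j+tD_j)=u_{j+1}+\bigl(t+\gamma_jt(1-t)\bigr)D_{j+1},\qquad\gamma_j:=\frac{aD_j^2}{6D_{j+1}}\in\Bigl[\frac a4,\frac a2\Bigr].\tag{10}$$

Choose $\tau_0<\dots<\tau_k=1$ with

$$\tau_0\ge0.4,\qquad\frac1{4k}\le\tau_{j+1}-\tau_j\le\frac1k,$$

and set $z_j=u_j+\tau_jD_j$, so that $z_k=v_k$. We require $z_0,\dots,z_{k-1}$ to differ from one another and from all $u_i$ and $v_i$. A small perturbation of the values $\tau_j=\frac12+\frac j{2k}$, $j<k$, achieves this.

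On $\{|Y|\ge1\}$, both clients use the following transitions.

- From $Y=z_j$ with $j<k$, move to $z_{j+1}$ with probability $\pi_j:=\tau_j\bigl(1+\gamma_j(1-\tau_j)\bigr)/\tau_{j+1}$. Otherwise move to $u_{j+1}$.
- From any other $Y$ with $|Y|\ge1$, draw $Y'\sim\mathrm{Round}_1(S(Y))$.

In the first case, $\pi_j\le1$ because $\gamma_j/4\le1/(4k)$. The mean is $S(z_j)$ by Eq. (10), and the variance is at most $4(1-\pi_j)\le10/k$. In the second case, $|S(Y)|\ge1-a$, so the variance is at most $2a$. Thus Eq. (9) holds on $\{|Y|\ge1\}$, and SGD never leaves this set.

In $k$ steps, $u_0$ moves to $u_k$ and $v_0$ moves to $v_k$. The point $z_0$ moves to $v_k$ with probability

$$\pi:=\prod_{j<k}\pi_j=\tau_0\prod_{j<k}\bigl(1+\gamma_j(1-\tau_j)\bigr),$$

and otherwise to $u_k$. Hence the two distributions

$$\nu_1=\delta_{z_0},\qquad\nu_2=\pi\delta_{v_0}+(1-\pi)\delta_{u_0}$$

have the same image after $k$ steps. Their means, however, differ by

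$$\theta:=2(\pi-\tau_0)\ge2\tau_0\sum_{j<k}\gamma_j(1-\tau_j)\ge0.8\cdot\frac a4\sum_{j<k}\frac{k-j}{4k}\ge\frac{ak}{40}.\tag{11}$$

**Step 3: Transitions inside the strip.** Let $|Y|<1$ and $p=1/(2k)$. Let $\bar\nu\in[3,5]$ be the mean of $(\nu_1+\nu_2)/2$. Define $m$ and $t$ by

$$(1-p)m+p\bar\nu=S(Y)-a\eta\beta'(Y)\sin X,\qquad t=\frac{a\eta\beta'(Y)}{p\theta}.$$

By Eq. (11), $|t|\le80\eta C_\beta=1/2$. Client $\pm$ draws $Y'$ from

$$(1-p)\,\mathrm{Round}_{|Y|+1/k}(m)+p\Bigl[\bigl(\tfrac12\pm t\bigr)\nu_1+\bigl(\tfrac12\mp t\bigr)\nu_2\Bigr].\tag{12}$$

The mean of Eq. (12) is $(1-p)m+p\bar\nu\mp pt\theta$, as Eq. (9) requires.

For the variance, note that $|m-Y|\le2(2a+6p)\le7/k$. The rounding radius is at most $2$ and exceeds $|m|$ by at most $8/k$. The rounding variance is therefore at most $32/k$, and

$$\mathrm{Var}(Y')\le\mathbb E(Y'-Y)^2\le\frac{32}k+\frac{49}{k^2}+36p\le\frac{99}k.$$

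This proves Eq. (9). The transitions also preserve the box $\{|X|\le1,\ |Y|\le8\}$.

**Step 4: Equality of the responses.** Let $\mathsf N=P_+-P_-$. This signed kernel vanishes at starting points outside the strip. Inside the strip,

$$\mathsf N(w,\cdot)=2pt\,\delta_{X'}\otimes(\nu_1-\nu_2).$$

Each step from the strip increases $|Y|$ by at least $1/k$. After $k$ steps, the chain is therefore outside the strip and stays there. This gives $P_+^j\mathsf N=0$ for $j\ge k$.

Outside the strip, Eq. (8) does not involve $Y$, and the transition of $Y$ does not involve $X$. Step 2 therefore gives $\mathsf NP_-^j=0$ for $j\ge k$.

For $n\ge E\ge2k$, each term of

$$P_+^n-P_-^n=\sum_{j=0}^{n-1}P_+^j\,\mathsf N\,P_-^{n-1-j}$$

has an exponent of at least $k$, and so vanishes. Together with Eq. (7), this proves the theorem. ∎

### B.5 Proof of Corollary 4.4

Replacing a client by its twin preserves the conditional law of every response. It therefore preserves the law of the server's entire transcript and of its output.

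Take the twins of Theorem 4.3, translated so that $w_-^\star=0$. Write $w_+^\star=De$, where $\|e\|=1$ and $cr_E\le D\le2r_E$. All minimizers below have norm at most $2(\epsilon+r_E)$, and the server may be told this bound.

1. Let clients 1 and 2 have a noiseless quadratic risk with minimizer $-2\epsilon e$. If clients 3 and 4 are copies of client $-$, the four clients form one cluster with center $-\epsilon e$. If they are copies of client $+$, there are two clusters, with centers $-3\epsilon e$ and $(D+\epsilon)e$ at distance $4\epsilon+D\ge\Delta$. The output has the same law in both cases, so its success probability is at most $1/2$ in one of them.

2. Make a uniformly random half of the clients copies of $+$, and the rest copies of $-$. The output is independent of the true partition, which is uniform over $\frac12\binom N{N/2}$ possibilities. The average success probability is therefore at most $2/\binom N{N/2}$.

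3. The estimator has the same law for both twins, and $\|\widehat w-w_+^\star\|^2+\|\widehat w-w_-^\star\|^2\ge D^2/2$. For one twin, its mean squared error is at least $D^2/4$. Strong convexity bounds the excess risk below by $\mu D^2/8\ge c^2\mu r_E^2/8$. ∎

### B.6 Proof of Theorem 4.5

**Step 1: The loss.** Set

$$a=\frac{\alpha L}2\le\frac12,\qquad\varrho=\frac2{\sqrt\kappa}\le1,\qquad G=\mathrm{diag}(\varrho^2,1),\qquad\Lambda=I-aG.$$

Define three frequencies by

$$k_1=20(\varrho,1),\qquad k_2=\Lambda k_1,\qquad k_3=k_1-\Lambda k_2=av,\qquad\text{where }v=G(I+\Lambda)k_1.$$

Let $c_0=10^{-4}$, $t_1=t_2=c_0a$, $t_3=c_0/a$ and $b_j=t_jk_j$. Then $\|b_j\|\le1$. For $\xi=(j,\theta,z)$, put

$$\ell(w;\xi)=\frac1\alpha\Bigl(\frac a2\langle w,Gw\rangle-\langle z,w\rangle+t_j\cos(\langle k_j,w\rangle+\theta)\Bigr).$$

For each $j$, we have $t_j\langle k_j,G^{-1}k_j\rangle\le3200c_0a\le a/2$, and hence $t_jk_jk_j^{\mathsf T}\preceq\frac a2G$. It follows that

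$$\mu I\preceq\tfrac L4G\preceq\nabla^2\ell\preceq\tfrac{3L}4G\preceq LI.$$

Thus $\ell$ is regular. In the notation of Lemma B.2, one SGD step is $w'=\Lambda w+\zeta(w)$.

**Step 2: The data distributions.** For a complex number $\omega$ of modulus one and a small $\eta>0$, we prescribe the multipliers

$$m_1(u)=-\omega\eta^2a\langle u,k_1\rangle\chi(u)^2,\qquad m_2(u)=\eta a\langle u,k_2\rangle m_0(u),\qquad m_3(u)=\omega\eta\chi(u-k_2).\tag{13}$$

They arise in Lemma B.2 from $\widetilde h_1=h_1$, $\widetilde h_2=h_2\widehat\nu$ and $\widetilde h_3=h_3$, where

$$h_1(u)=-\frac{3\omega\eta^2}{c_0}\chi(u)^2\,\Psi(\langle u,b_1\rangle),$$

$$h_2(u)=\frac\eta{c_0}\chi(u)\,\Psi(\langle u,b_2\rangle)\sum_{j=1}^3J_0(\langle u,b_j\rangle),\qquad h_3(u)=\frac{3\omega\eta\,\chi(u-k_2)}{J_1(\langle u,b_3\rangle)}.$$

All three functions are supported in $\{\|u\|\le31\}$. On the supports, the arguments of $\Psi$ lie in $[-1,1]$.

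To control the denominator of $h_3$, note that $k_2$ and $v$ have nonnegative coordinates. Their second coordinates are at least $10$ and $30$ respectively, and $\|v\|\le57$. For $\|u-k_2\|\le2$, this gives

$$186c_0\le\langle u,b_3\rangle=c_0\langle u,v\rangle\le31\cdot57\,c_0<1.$$

For $\eta\le1$, the derivatives of the $h_j$ through order $10$ are therefore bounded by an absolute constant times $\eta$, uniformly in $a$, $\varrho$ and $\omega$.

Lemma B.2 now provides a distribution $\mathcal D_\omega$ whenever $\eta$ is below an absolute constant. Moreover, $\mathbb E\|\zeta(w)\|^2\le C_1$ for an absolute constant $C_1$. Let $P_\omega$ be the resulting kernel.

**Step 3: The powers of the kernel.** On finite linear combinations of the functions $e_u$, define

$$\mathsf Ae_u=m_0(u)\,e_{\Lambda u},\qquad\mathsf D_\pm e_u=\eta\chi(u\mp k_2)\,e_{\Lambda u\pm k_3},$$

$$\mathsf Xe_u=\eta a\langle u,k_1\rangle\chi(u)\,(e_{u+k_2}-e_{u-k_2}).$$

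Call $u$ *low*, *upper* or *lower* if its second coordinate lies in $[-2,2]$, $[8,\infty)$ or $(-\infty,-8]$, respectively. The operators act on these classes as follows.

- $\mathsf A$ vanishes off the low frequencies and produces low frequencies.
- $\mathsf X$ vanishes off the low frequencies and produces upper and lower frequencies.
- $\mathsf D_+$ vanishes off the upper frequencies and produces upper frequencies, since $\Lambda u+k_3=\Lambda(u-k_2)+k_1$. The same holds for $\mathsf D_-$ with lower frequencies.

Consequently,

$$\mathsf X^2=\mathsf{AX}=\mathsf{XD}_\pm=\mathsf{AD}_\pm=\mathsf D_\pm\mathsf A=\mathsf D_\pm\mathsf D_\mp=0.\tag{14}$$

Write $\mathsf D_\omega=\omega\mathsf D_++\bar\omega\mathsf D_-$. Since $\langle\Lambda u,k_1\rangle=\langle u,k_2\rangle$, and $\chi(\Lambda u)=1$ on the support of $m_0$,

$$\mathsf{XA}e_u=\eta a\langle u,k_2\rangle m_0(u)\,(e_{\Lambda u+k_2}-e_{\Lambda u-k_2}),$$

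$$\mathsf D_\omega\mathsf Xe_u=\eta^2a\langle u,k_1\rangle\chi(u)^2\,(\omega e_{\Lambda u+k_1}-\bar\omega e_{\Lambda u-k_1}).$$

Comparing with Eqs. (5) and (13), and then using Eq. (14), gives

$$P_\omega=\mathsf A+\mathsf{XA}+\mathsf D_\omega-\mathsf D_\omega\mathsf X=(I+\mathsf X)(\mathsf A+\mathsf D_\omega)(I-\mathsf X).$$

Since $(I-\mathsf X)(I+\mathsf X)=I$, we conclude that

$$P_\omega^E=(I+\mathsf X)\bigl(\mathsf A^E+\omega^E\mathsf D_+^E+\bar\omega^E\mathsf D_-^E\bigr)(I-\mathsf X).$$

Thus the characteristic function of every response depends on $\omega$ only through $\omega^E$. Choose

$$\omega_+=\mathrm i,\qquad\omega_-=\mathrm i\exp\bigl(2\pi\mathrm i\lfloor E/2\rfloor/E\bigr).$$

The corresponding clients are twins at length $E$. Also, $\mathrm{Im}\,\omega_+=1$ and $\mathrm{Im}\,\omega_-\le-1/2$.

**Step 4: The minimizers.** Differentiating Eq. (5) at $u=0$ gives

$$\mathbb E\zeta(w)=2\eta a\,k_2\sin\langle k_2,w\rangle-2\eta^2a\,k_1\,\mathrm{Im}\bigl(\omega e_{k_1}(w)\bigr).$$

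The minimizer solves $aGw=\mathbb E\zeta(w)$. With $Z=G^{1/2}w$ and $\bar k=(20,20)$, this equation becomes

$$Z=2\eta\,\Lambda\bar k\,\sin\langle\Lambda\bar k,Z\rangle-2\eta^2\,\bar k\,\mathrm{Im}\bigl(\omega e^{\mathrm i\langle\bar k,Z\rangle}\bigr).$$

Hence $\|Z\|\le1600\eta\|Z\|+57\eta^2$, so $Z=O(\eta^2)$ for small $\eta$. Substituting back gives

$$Z=-2\eta^2\,\bar k\,\mathrm{Im}\,\omega+O(\eta^3),$$

with absolute implied constants.

Fix a sufficiently small absolute $\eta$. The first coordinates of $Z$ for $\omega_+$ and $\omega_-$ then differ by at least $\eta^2$. The minimizers therefore differ by at least $\eta^2/\varrho=\eta^2\sqrt\kappa/2$.

The gradient variance is at most $C_1/\alpha^2$. Rescaling by $s=\alpha\sigma/\sqrt{C_1}$ makes it at most $\sigma^2$, and proves the theorem with $c'=\eta^2/(2\sqrt{C_1})$. ∎

### B.7 Proof of Theorem 4.6

**Step 1: The construction.** Let $H=(\mu+L)/2$ and $\lambda_\alpha=1-\alpha H\in(0,1)$. Choose positive numbers $K_\beta$, $\beta\in\mathcal S$, such that for all $\alpha,\beta,\gamma\in\mathcal S$,

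$$\alpha K_\beta\ge4,\qquad\text{and}\qquad|\alpha K_\beta-\gamma K_\gamma|\ge4\ \text{ unless }\alpha=\beta=\gamma.\tag{15}$$

To obtain them, choose the $K_\beta$ so that these finitely many differences are nonzero, and then multiply by a large constant. Next put

$$\Gamma=\frac{2+\max_\beta\beta K_\beta}{\min\mathcal S},\qquad\text{and choose}\qquad K_*>2\Gamma+\max_\beta K_\beta.$$

For $\omega=\pm\mathrm i$, prescribe the following multipliers.

| Frequency $k_j$ | Multiplier $m_j(u)$ |
|---|---|
| $K_\beta$, for each $\beta\in\mathcal S$ | $\eta\,u\,m_0(u)$ |
| $K_*$ | $-\omega\eta^2u\,\chi(u)$ |
| $K_*-\lambda_\beta K_\beta$, for each $\beta\in\mathcal S$ | $\omega\eta\lambda_\beta\,\chi(u-\beta K_\beta)$ |

Take every $b_j$ equal to one number $b>0$. Choose it so small that $bK_*\le(L-\mu)/2$ and $|bu|\le1$ on the supports of the multipliers.

The ratio $u/J_1(bu)$ is smooth on these supports. The multipliers in the last row are supported in $\{u\ge2\}$, so $J_1(bu)$ does not vanish there. As in Appendix B.6, Lemma B.2 therefore applies for sufficiently small $\eta$.

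The loss

$$\ell(w;\xi)=\tfrac12Hw^2-zw+\frac b{k_j}\cos(k_jw+\theta)$$

is regular, and its SGD step is $w'=\lambda_\alpha w+\alpha\zeta(w)$. Differentiating Eq. (5) at $u=0$ gives $f_\pm'(0)=\pm2\eta^2$. The two minimizers thus have opposite signs. A final rescaling makes the gradient variance at most $\sigma^2$.

**Step 2: Equality of the responses.** Fix $\alpha\in\mathcal S$ and write $\lambda=\lambda_\alpha$. By Eq. (5), frequency $k_j$ contributes

$$m_j(\alpha u)\,e_{\lambda u+k_j}+\overline{m_j(-\alpha u)}\,e_{\lambda u-k_j}$$

to $P_\pm e_u$. Write $P_\pm=\mathsf P\pm\mathsf N$, where $\mathsf N$ collects the last two rows of the table with $\omega=\mathrm i$.

Both $\mathsf P$ and $\mathsf N$ annihilate $e_u$ when $|u|>\Gamma$. Every frequency produced by $\mathsf N$ has modulus at least $K_*-\max_\beta K_\beta-\Gamma>\Gamma$. Hence $\mathsf{PN}=\mathsf N^2=0$.

It remains to show that $\mathsf{NP}=0$. We have

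$$\mathsf Pe_u=m_0(\alpha u)\Bigl(e_{\lambda u}+\eta\alpha u\sum_{\beta\in\mathcal S}(e_{\lambda u+K_\beta}-e_{\lambda u-K_\beta})\Bigr),$$

which is zero unless $|\alpha u|\le1$. For such $u$, put $V=\omega e_{\lambda^2u+K_*}-\bar\omega e_{\lambda^2u-K_*}$ with $\omega=\mathrm i$. Eq. (15) gives

$$\mathsf Ne_{\lambda u}=-\eta^2\alpha\lambda u\,V,\qquad\mathsf N(e_{\lambda u+K_\beta}-e_{\lambda u-K_\beta})=\begin{cases}\eta\lambda V,&\beta=\alpha,\\0,&\beta\ne\alpha.\end{cases}$$

These contributions cancel, so $\mathsf{NP}=0$. Therefore $P_+^n=\mathsf P^n=P_-^n$ on every $e_u$, for all $n\ge2$. Characteristic functions determine distributions, so the clients are twins. ∎
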